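\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Vcl}{V^{\mathrm{cl}}}
\newcommand{\VFB}{V^{\mathrm{FB}}}
\newcommand{\VABP}{V^{\mathrm{ABP}}}
\newcommand{\SB}{\mathrm{SB}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{Logarithmic Lookahead Is Nearly Clairvoyant:\\
Efficient Planning and the Exact Price of Batching}
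\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tabular reinforcement learning with $S$ states and horizon $H$, where the agent sees the outcomes of all its actions $\ell$ steps in advance. Existing near-optimal planners take time exponential in $\ell$. We prove that lookahead logarithmic in $S$ is almost as valuable as seeing the entire episode, without any mixing, reachability or discounting. If the outcome of one step can change values by at most $D$, where $D\le1$ for reward lookahead and for packing, then a batching policy built from a single sampled episode comes within $DH\sqrt{\ln S/(2\ell)}$ of the clairvoyant value. For bounded $D$ and a bounded number of actions, this leads to an additive polynomial-time approximation scheme whose exponent does not depend on $\ell$. For reward lookahead, we determine the exact asymptotic worst-case loss as a function of $\ln S/\ell$, and show that no lookahead policy has a better guarantee than fixed batching. In contrast, model predictive control can lose a constant per step with $S=O(\ell^3)$, whatever its terminal values. We also confirm a conjecture of Merlis that finding its best terminal values is NP-hard.
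\end{abstract}

\section{Introduction}
In reinforcement learning (RL), an agent weighs the reward of an action against the state to which it leads. Ordinarily, both are revealed only after the action is taken. In many applications, however, the near future is visible: prices are posted a day ahead, and the next few items already wait on the conveyor. This is modeled by $\ell$-step \emph{lookahead information}, which shows the agent what every course of action would yield over the next $\ell$ steps.

Such information is difficult to use well. In discounted problems, exact planning is NP-hard for $\ell\ge2$ \cite{pla-hard}, and the available approximation scheme is exponential in $\ell$ \cite{pla-near}. Merlis \cite{merlis26} therefore examined tractable alternatives. That work shows that fixed batching and backwards-induced model predictive control (MPC) can lose exponential factors. It then introduces adaptive batching policies (ABPs), and shows how to compute and learn the best one. It does not bound the distance between the best ABP and the optimal policy. It asks whether any polynomial-time planner has a provable approximation guarantee, and conjectures that optimizing the terminal values of MPC is NP-hard.

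In this work, we approach these questions through one observation. An agent that knows the distant future can prepare for it only through its choice of state, and a state holds at most $\ln S$ nats. When these are spread over $\ell\gg\ln S$ independent steps, they are worth little per step. We turn this into a policy that needs one sampled episode and $2H$ Bellman backups, and that nearly matches a clairvoyant agent even when decisions are irreversible (Theorem~\ref{thm:main}). A second information bound handles short lookahead, and together they give an approximation scheme for every $\ell$ (Theorem~\ref{thm:ptas}). For reward lookahead, we find the exact asymptotic price of batching (Theorems~\ref{thm:region} and~\ref{thm:tight}). Finally, we show that committing to a batch matters: MPC, which replans at every step, admits no comparable guarantee.

\subsection{Related Work}
The closest works are \cite{merlis26,pla-near,lu26}. The first defines the policy classes that we analyze, and extends the one-step theory of \cite{merlis24}. Pla et al.\ \cite{pla-near} plan on a dictionary of sampled transition tables. Their dictionary has size $N=\tilde O(\ell SA/(\epsilon^2(1-\gamma)^4))$, where $A$ is the number of actions and $\gamma$ the discount factor, and their running time scales as $N^{\ell+1}$. Their guarantee is uniform over states and needs no bound on $D$. For short lookahead we use the finite-horizon version of their planner. We prove that a dictionary of size $O(D^2\ln A/\epsilon^2)$ suffices for it, and that it is never needed beyond logarithmic depth. Lu et al.\ \cite{lu26} compare batching with a clairvoyant agent in discounted problems and obtain a tight loss of order $\gamma^\ell/(1-\gamma)$. This is small once the lookahead exceeds the effective horizon, whereas the lookahead that we require does not depend on the horizon. The worst-case ratio between agents with and without reward lookahead is studied in \cite{mbp24}.

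Other guarantees for predictive control rely on the system forgetting its past, through controllability \cite{lin21} or mixing \cite{zhang25}. We allow an action to affect the entire future, and restrict only the effect of the noise. In online convex problems with switching costs, Lin et al.\ \cite{lin12} showed that receding-horizon control may fail to benefit from a longer window, while an average of fixed-horizon controllers does benefit. Claim~\ref{claim:mpc} is a stochastic analogue that holds for all terminal values, and Proposition~\ref{prop:ratio} borrows their averaging over offsets.

Planning against sampled futures is known as hindsight optimization \cite{chong00}. Its loss is commonly analyzed by telescoping hindsight values \cite{mercier07,vera21}, as we also do. Guarantees from a single sample are familiar from prophet inequalities \cite{rww20}. Our main tool is Marton's sequential coupling \cite{marton86}, with a weighted cost in the spirit of \cite{marton96}. Mutual information is used to bound selection bias in \cite{russo16}, and to characterize what a prophet can achieve in a repeated game in \cite{ghn06}. Our matching lower bound uses random coding from rate--distortion theory \cite{cover06}.

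\section{Setting}
An environment has $S\ge2$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. The randomness of step $h$ is collected in a \emph{table}
\[
\omega_h=\big(r_h(s,a),\,P_h(\cdot\mid s,a)\big)_{s,a}\in\Omega_h,\qquad r_h(s,a)\in[0,1].
\]
Tables are independent across steps, while the entries of one table may have any joint law. Playing $a$ in state $s$ at step $h$ earns $r_h(s,a)$ and leads to a state drawn from $P_h(\cdot\mid s,a)$. The Bellman backup of a table $\omega=(r,P)$ acts on $V\in\R^S$ by
\[
(T_\omega V)(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)V(s')\Big\}.
\]
It is monotone, convex, and nonexpansive in $\|\cdot\|_\infty$. For consecutive tables $\theta=\omega_{h:t}$, we write $T_\theta=T_{\omega_h}\circ\dots\circ T_{\omega_t}$.

\textbf{Lookahead information.} An agent with $\ell$-step lookahead knows $\omega_1,\dots,\omega_{h+\ell-1}$ when it acts at step $h$. If each $P_h(\cdot\mid s,a)$ is a random point mass, this is the joint reward and transition lookahead of \cite{merlis26}. If the kernels $P_h$ are not random, it is \emph{reward lookahead} \cite{mbp24}, which includes all environments with deterministic transitions. In \cite{merlis26}, only the entries reachable from the current state are revealed. Our algorithms read only those entries of the real tables, while our benchmarks may read all of them. Planners have sample access to the tables.

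\textbf{Sensitivity.} Let $\Vcal_{H+1}=\{0\}$ and $\Vcal_h=\conv\{T_\omega V:\omega\in\Omega_h,\,V\in\Vcal_{h+1}\}$. These are the value vectors that backups and averaging can produce. Throughout, $D>0$ is any number such that
\begin{equation}\label{eq:D}
\|T_\omega V-T_{\omega'}V\|_\infty\le D\qquad\text{for all } h,\ \ \omega,\omega'\in\Omega_h,\ \ V\in\Vcal_{h+1}.
\end{equation}
This condition compares two outcomes at the same state. The values of different states may still differ by order $H$.

\begin{example}
With reward lookahead, we can always take $D=1$. We can also take $D=1$ in packing, where the state is a vector of remaining capacities and an item of random size and value is either accepted or rejected. Indeed, every $V\in\Vcal_{h+1}$ is nondecreasing in the capacities, so $V\le T_\omega V\le V+1$. In any environment where the vectors in all $\Vcal_h$ have span at most $\Delta$, we can take $D=\Delta+1$.
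\end{example}

Some dependence on $D$ is necessary. Suppose that the agent irreversibly picks one of two lanes at step $1$, a fair coin at step $\ell+1$ sends one lane to a dead state, and the other lane then pays $1$ per step. Seeing the coin in advance is worth $(H-\ell-1)/2$, although $S=3$.

\subsection{Lookahead Policies}
Let $V^*_\ell$ be the largest expected return of an $\ell$-step lookahead policy. Let $\Vcl=\E[(T_{\omega_{1:H}}0)(s_1)]$ be the value of the \emph{clairvoyant}, who sees all tables before starting. A batching policy reads a batch of consecutive tables, and plays to the end of the batch before reading any more. In \emph{fixed batching}, all batches have length $\ell$, except possibly the last. An ABP chooses each length, at most $\ell$, from the current step and state. The best values in these two classes satisfy
\[
\VFB\le\VABP\le V^*_\ell\le\Vcl .
\]

An MPC agent is specified by terminal values $V_h\in\R^S$. At step $h$, it finds a plan that maximizes the rewards of steps $h,\dots,t$ plus $V_{t+1}(s_{t+1})$, where $t=\min\{h+\ell-1,H\}$. It then plays the first action of this plan. In the counterexample of \cite{merlis26}, MPC fails because its values are computed backwards, and other values would make it optimal. We first show that better values are not a general remedy.

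\begin{claim}\label{claim:mpc}
For all $H\ge\ell\ge2$, there is an environment with deterministic transitions and $S\le10^4\ell^3$ in which every MPC agent has value at most $0.51H+\ell/2$, for any terminal values and any tie-breaking. In the same environment, $\VFB\ge0.75H-\lceil H/\ell\rceil/2$.
\end{claim}

The proof is in Appendix~\ref{app:mpc}. The environment sells a ticket at a tiny discount, and refunds it if the agent makes a specified guess at the last step of its current window. The purchase leaves no trace in the terminal state, so terminal values cannot discourage it. One step later, the guess is almost always seen to be wrong, and the agent discards the ticket and buys another.

The best terminal values are also hard to find, as conjectured in \cite{merlis26}.

\begin{claim}\label{claim:np}
Finding terminal values that maximize the value of MPC is NP-hard, already for $\ell=2$, $A=2$ and $H=4$, under any tie-breaking rule.
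\end{claim}

\section{Scenario Batching}
Our policy is given in Algorithm~\ref{alg:sb}. It samples one episode, which we call a \emph{scenario}, and behaves as if the scenario will take place once the current batch ends.

\begin{algorithm}[h]
\caption{Scenario Batching}\label{alg:sb}
\begin{algorithmic}[1]
\State Sample tables $\tilde\omega_1,\dots,\tilde\omega_H$, independently of the real episode
\State Set $\tilde V_{H+1}=0$ and $\tilde V_h=T_{\tilde\omega_h}\tilde V_{h+1}$ for $h=H,\dots,1$
\For{$h=1,\ \ell+1,\ 2\ell+1,\dots$ up to $H$}
\State Let $t=\min\{h+\ell-1,H\}$ and observe $\omega_{h:t}$
\State Through step $t$, play a Markov policy that attains $(T_{\omega_{h:t}}\tilde V_{t+1})(s_h)$
\EndFor
\end{algorithmic}
\end{algorithm}

To state its guarantee, let $\kl(u\|p)$ be the relative entropy between $\Ber(u)$ and $\Ber(p)$. For $v\in[0,1]$ and $\rho\ge0$, define
\begin{equation}\label{eq:gamma}
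\Gamma(v,\rho)=\max\{u-p:\ 0\le p\le u\le v,\ \kl(u\|p)\le\rho\},\qquad\Psi(\rho)=\Gamma(1,\rho).
\end{equation}
The function $\Gamma$ is nondecreasing in both arguments. It is jointly concave, since $\kl$ is jointly convex. From $\kl(u\|p)=\int_p^u\frac{u-x}{x(1-x)}\,dx$, we get
\begin{equation}\label{eq:pinsker}
\Gamma(v,\rho)\le\min\big\{\sqrt{\rho/2},\ \sqrt{2v\rho}\big\}.
\end{equation}
The function $\Psi$ describes the sharp form of Pinsker's inequality \cite{vajda70}, and $\Psi(\rho)\sim\sqrt{\rho/2}$ as $\rho\to0$. Below, expected returns include the randomness of the scenarios.

\begin{theorem}\label{thm:main}
In every environment, the expected return of Algorithm~\ref{alg:sb} is at least
\[
\Vcl-DH\,\Psi\Big(\frac{\ln S}{\ell}\Big)\ \ge\ \Vcl-DH\sqrt{\frac{\ln S}{2\ell}} .
\]
The same lower bound therefore holds for $\VFB$, $\VABP$ and $V^*_\ell$.
\end{theorem}

\begin{proof}[Proof sketch]
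The first real batch, followed by the rest of the scenario, is distributed as a true episode. The initial plan thus has expected value $\Vcl$. Each later batch replaces $\ell$ sampled tables by real ones. In expectation, this lowers the value of the plan only because the current state was chosen to suit the sampled tables. The state carries at most $\ln S$ nats about them. Hence they can be made independent of it by changing at most $\ell\Psi(\ln S/\ell)$ of them on average, and each change costs at most $D$. The full proof is in Appendix~\ref{app:sb}.
\end{proof}

Using the same values $\tilde V_h$ while replanning at every step would give an MPC agent. By Claim~\ref{claim:mpc}, the theorem would then be false.

\subsection{Near-Optimal Planning for Every Lookahead}
Theorem~\ref{thm:main} gives a loss of $\epsilon$ per step once $\ell\ge D^2\ln S/(2\epsilon^2)$. To cover shorter lookahead, we allow several scenarios and shorter commitments.

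Let $B$ divide $\ell$, and put $d=\ell/B$. Split the steps into $n=\lceil H/B\rceil$ blocks of length $B$, the last possibly shorter. Let $\theta_i$ denote the tables of block $i$, where blocks beyond $n$ are empty. Draw $m$ independent scenarios, with blocks $\tilde\theta^k_i$ for $k\in[m]$. Starting from $\bar U_{n+1}=0$, define vectors in $\R^S$ by
\begin{equation}\label{eq:U}
U_i(\theta_{i:i+d-1})=T_{\theta_i}\bar U_{i+1}(\theta_{i+1:i+d-1}),\qquad
\bar U_i(\theta_{i:i+d-2})=\frac1m\sum_{k=1}^mU_i\big(\theta_{i:i+d-2},\tilde\theta^k_{i+d-1}\big).
\end{equation}
During block $i$, the policy $\SB(B,m)$ plays a Markov policy that attains $T_{\theta_i}\bar U_{i+1}$, evaluated on the real blocks. Thus $\SB(\ell,1)$ is Algorithm~\ref{alg:sb}, and $\SB(1,m)$ is the finite-horizon version of the planner in \cite{pla-near}.

\begin{proposition}\label{prop:sb}
The expected return of $\SB(B,m)$ is at least
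\[
V-DH\,\Psi\Big(\frac1m\min\Big\{\frac{\ln S}{B},\ \ln A\Big\}\Big),
\]
where one may take $V=\Vcl$ if $m=1$, $V=\VFB$ if $B=\ell$, and $V=V^*_\ell$ if $B=1$.
\end{proposition}

The term $\ln A$ comes from a second information constraint: the entire action sequence holds at most $H\ln A$ nats about the scenarios. Consequently, the number of scenarios need not grow with $S$, $H$ or $\ell$. This is what makes the cost $m^\ell$ polynomial at logarithmic depth.

\begin{theorem}\label{thm:ptas}
Given $D$ and $\epsilon>0$, let $m=\lceil D^2\ln A/(2\epsilon^2)\rceil$. For every $\ell$, there is a planner that uses at most $m$ sampled episodes, has expected return at least $V^*_\ell-\epsilon H$, and runs in time
\[
\poly(S,A,H,m)\cdot S^{\,D^2\ln m/(2\epsilon^2)} .
\]
\end{theorem}

For fixed $A$, $D$ and $\epsilon$, this is a single polynomial in $S$ and $H$ that serves all lookahead horizons. If $A$ grows, the exponent grows only as $\ln\ln A$.

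\textbf{Consequences for learning.} Any regret bound against the best ABP, such as that of \cite{merlis26}, now also holds against the clairvoyant, up to an additional $DH\sqrt{\ln S/(2\ell)}$ per episode. If complete tables are revealed after each episode, then past episodes can serve as scenarios, and Theorem~\ref{thm:main} applies from the second episode onward. Moreover, playing $\SB(\ell,k-1)$ in episode $k\ge2$ and summing Proposition~\ref{prop:sb} over $K$ episodes gives expected regret at most $H+DH\sqrt{2K\ln S/\ell}$ against $\VFB$. This bound decreases with the lookahead.

\section{The Exact Price of Batching}
We now turn to reward lookahead, where the loss can be determined at every reward level. The upper bounds on the loss are proved in Appendix~\ref{app:reward}, and the constructions are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:region}
In every environment with reward lookahead,
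\[
\VFB\ \ge\ \Vcl-H\,\Gamma\Big(\frac{\Vcl}{H},\frac{\ln S}{\ell}\Big).
\]
In particular, if the clairvoyant collects $\mu=\ell\Vcl/H>0$ per $\ell$ steps on average, then $\VFB\ge\big(1-\sqrt{2\ln S/\mu}\big)\Vcl$.
\end{theorem}

Thus, fixed batching can lose a constant fraction of the value only if an average window yields $O(\ln S)$ reward. The counterexample to fixed batching in \cite{merlis26} is of this kind: its entire episode yields at most one unit.

\begin{theorem}\label{thm:tight}
Fix $v\in(0,1]$ and $\rho,\eta>0$. Whenever $\ell$ and $H/\ell$ are large enough, each of the following holds in some environment with deterministic transitions and $S\le e^{\rho\ell}$:
\begin{enumerate}
\item[(a)] $\Vcl\ge(v-\eta)H$, while $V^*_\ell\le\big(v-\Gamma(v,\rho)+\eta\big)H$.
\item[(b)] $V^*_\ell\ge(v-\eta)H$, while $\VABP\le\big(v-\Gamma(v,\rho)+\eta\big)H$.
\end{enumerate}
\end{theorem}

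\textbf{Comparison to unrestricted policies.} Take $v=1$, and consider reward lookahead with $S\le e^{\rho\ell}$. By part (a) and Theorem~\ref{thm:main}, the worst-case loss per step relative to the clairvoyant converges to $\Psi(\rho)$. This limit is the same for the optimal lookahead policy and for Algorithm~\ref{alg:sb}. In the worst case, nothing is gained from knowing the distributions, from unlimited computation, or from reading the lookahead at every step. By part (b), the worst-case loss of the best ABP relative to $V^*_\ell$ has the same limit.

\textbf{Tightness for small state spaces.} The preceding constructions use exponentially many states. Up to a constant, the rate is correct for every $S$.

\begin{proposition}\label{prop:small}
For all $S\ge2$, $\ell\ge1$ and $H\ge2\ell$, some environment with deterministic transitions and at most $S$ states satisfies $\Vcl-V^*_\ell\ge\frac{H}{25}\min\{1,\sqrt{\ln S/\ell}\}$.
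\end{proposition}

\textbf{Sparse rewards.} When rewards are too sparse for Theorem~\ref{thm:region} to be informative, the freedom to choose batch lengths does improve the worst case. It reduces the exponential factor lost by fixed batching to exactly $\ell$.

\begin{proposition}\label{prop:ratio}
With reward lookahead, $\VABP\ge V^*_\ell/\ell$. For every $\ell$, the factor $1/\ell$ is the best possible, even with deterministic transitions.
\end{proposition}

\section{Conclusions and Future Work}
When no single outcome has a large effect on values, the benefit of seeing beyond $\ell$ steps is governed by $\ln S/\ell$. Long lookahead can then be used almost optimally by batching against one sampled episode, and short lookahead by planning on a few episodes. For reward lookahead, the resulting worst-case loss is asymptotically exact.

Our results have three main limitations. First, they say nothing when $D$ is of order $H$. In that case, no policy can in general approach the clairvoyant, although one may still aim for $V^*_\ell$. Second, Theorem~\ref{thm:ptas} is additive, and its exponent contains a factor $\ln\ln A$. We do not know whether this factor can be removed, or whether relative error $\epsilon$ is achievable in polynomial time for sparse rewards. Third, we assume that tables are independent across steps. The couplings of \cite{marton96} suggest a route to Markov-dependent tables.

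\appendix

\section{A Coupling Lemma}
We write $I(\cdot\,;\cdot)$ for mutual information in nats, and use the chain rule and the data processing inequality \cite{cover06}. The coupling below is Marton's \cite{marton86}. We bound its weighted cost in terms of $\Gamma$.

\begin{lemma}\label{lem:coupling}
Let $Z=(Z_1,\dots,Z_N)$ consist of independent random vectors. Let $X$ take finitely many values, and let $w_1,\dots,w_N\in[0,1]$ be random variables on the same space. From $(X,Z)$ and fresh randomness, one can generate $Z'$ that has the law of $Z$, is independent of $X$, and satisfies
\[
\E\sum_{t=1}^Nw_t\Ind{Z'_t\ne Z_t}\le N\,\Gamma\Big(\frac1N\sum_{t=1}^N\E w_t,\ \frac{I(X;Z)}{N}\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu_t$ be the law of $Z_t$, and let $Q_t$ be its conditional law given $(X,Z_{<t})$. By independence and the chain rule,
\begin{equation}\label{eq:chain}
\sum_{t=1}^N\E\,\KL(Q_t\|\nu_t)=I(X;Z)<\infty .
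\end{equation}
In particular, the density $q_t=dQ_t/d\nu_t$ exists almost surely.

\textbf{The coupling.} Using fresh randomness for each $t$, set $Z'_t=Z_t$ with probability $\min\{1,1/q_t(Z_t)\}$. Otherwise, draw $Z'_t$ from the law proportional to $(1-q_t)_+\,\nu_t$. The variables $Z'_{<t}$ are generated from $(X,Z_{<t})$ and fresh randomness. Hence, given $(X,Z_{<t},Z'_{<t})$, the law of $Z_t$ is still $Q_t$, and the law of $Z'_t$ is
\[
\min\{q_t,1\}\,\nu_t+(1-q_t)_+\,\nu_t=\nu_t .
\]
It follows that $Z'$ has the law of $Z$ and is independent of $X$.

\textbf{Its cost.} Define $\varphi_t=\E[w_t\mid X,Z_{\le t}]\,\Ind{q_t(Z_t)>1}$, a $[0,1]$-valued function of $(X,Z_{\le t})$. Put $u_t=\E\varphi_t$ and $p_t=\E[\varphi_t/q_t(Z_t)]$. Then $0\le p_t\le u_t\le\E w_t$, and
\[
\E\big[w_t\Ind{Z'_t\ne Z_t}\big]\le\E\big[w_t\,(1-1/q_t(Z_t))_+\big]=u_t-p_t .
\]
Given $(X,Z_{<t})$, drawing the last argument of $\varphi_t$ from $Q_t$ gives it overall mean $u_t$, and drawing it from $\nu_t$ gives it overall mean $p_t$. By data processing, $\kl(u_t\|p_t)\le\E\,\KL(Q_t\|\nu_t)$.

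Let $u$ and $p$ be the averages of $u_t$ and $p_t$ over $t$. Convexity and \eqref{eq:chain} give $\kl(u\|p)\le I(X;Z)/N$, and we also have $p\le u\le\frac1N\sum_t\E w_t$. The total cost is at most $N(u-p)$, so the claim follows from \eqref{eq:gamma}.
\end{proof}

\section{Analysis of Scenario Batching}\label{app:sb}

\begin{proof}[Proof of Proposition~\ref{prop:sb}]
Let $X_i$ be the state at the start of block $i$, and let $B_j$ be the length of block $j$. Let $Z^j$ collect the $mB_j$ scenario tables of block $j$. Let $\xi$ collect the independent uniform variables used to draw next states from the kernels. When $U_i$ or $\bar U_i$ appears without block arguments, it is evaluated on the real blocks.

By the choice of policy, the expected reward of block $i$ is $\E[U_i(X_i)-\bar U_{i+1}(X_{i+1})]$. Therefore, the expected return equals
\begin{equation}\label{eq:telescope}
\E\,U_1(s_1)-\sum_{i=2}^n\E\big[\bar U_i(X_i)-U_i(X_i)\big].
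\end{equation}

\textbf{The first term.} If $m=1$, then $U_1$ is the composition of the backups of the first $d$ real blocks and of the remaining scenario blocks. These tables have the law of an episode, so $\E\,U_1(s_1)=\Vcl$.

For general $m$, define $U^*_{n+1}=0$ and
\[
U^*_i(\theta_{i:i+d-1})=T_{\theta_i}\,\E_{\theta_{i+d}}U^*_{i+1}(\theta_{i+1:i+d}).
\]
These are the Bellman equations for the state augmented with the visible blocks. Hence $\E\,U^*_1(s_1)$ equals $\VFB$ when $B=\ell$, and $V^*_\ell$ when $B=1$. The function $U_{i+1}$ depends only on scenario blocks after $i+d$, so it is independent of $\tilde\theta^k_{i+d}$. Since $T_{\theta_i}$ is convex and monotone, Jensen's inequality and backward induction show that the mean of $U_i$ over the scenarios is at least $U^*_i$, at every fixed argument. Thus $\E\,U_1(s_1)\ge V$ in all three cases.

\textbf{One term of the sum.} Fix $i\ge2$ and let $j=i+d-1$. If $j>n$, then $\bar U_i=U_i$ and the term vanishes. Otherwise, let $\Gcal_j$ be generated by $\xi$, the real blocks before $j$, and the scenario blocks after $j$. Given $\Gcal_j$, the functions
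\[
g_s(\theta)=U_i(\theta_{i:j-1},\theta)(s)
\]
are fixed. Unrolling \eqref{eq:U}, the argument $\theta$ enters only through vectors $T_\theta\bar U_{j+1}(\cdot)$, where $\bar U_{j+1}$ is evaluated on scenario blocks. Every vector to which a backup of step $h$ is applied lies in $\Vcal_{h+1}$, and all backups and averages are nonexpansive. By \eqref{eq:D}, changing one table of $\theta$ changes $g_s(\theta)$ by at most $D$. So changing one table of $Z^j$ changes
\[
G_s(Z^j)=\frac1m\sum_{k=1}^mg_s(\tilde\theta^k_j)=\bar U_i(s)
\]
by at most $D/m$.

The tables in $Z^j$ are independent of $\Gcal_j$. Conditionally on $\Gcal_j$, apply Lemma~\ref{lem:coupling} to $Z^j$ and $X_i$ with unit weights, and call the result $Z'$. Before block $i$, the agent has used only real blocks before $j$. Given $\Gcal_j$, both $Z'$ and the real block $\theta_j$ are therefore independent of $X_i$, and
\[
\E\,G_{X_i}(Z')=\E\,g_{X_i}(\theta_j)=\E\,U_i(X_i).
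\]
Write $c_j=I(X_i;Z^j\mid\Gcal_j)$. The lemma and the concavity of $\Psi$ give
\[
\E\big[\bar U_i(X_i)-U_i(X_i)\big]=\E\big[G_{X_i}(Z^j)-G_{X_i}(Z')\big]\le DB_j\,\Psi\Big(\frac{c_j}{mB_j}\Big).
\]
Set $c_j=0$ for $j\le d$. Since $\sum_jB_j=H$, concavity bounds the sum in \eqref{eq:telescope} by
\begin{equation}\label{eq:sum}
DH\,\Psi\Big(\frac{1}{mH}\sum_{j=1}^nc_j\Big).
\end{equation}

\textbf{Bounding the information.} First, $c_j\le\ln S$, and at most $n-1\le H/B$ of the $c_j$ are nonzero. Hence $\sum_jc_j\le H\ln S/B$.

Second, let $\omega$ denote all real tables, and let $Z^{>j}$ denote the scenario blocks after $j$. For $j>d$, the real blocks from $j$ onward are independent of $(X_i,Z^j,\Gcal_j)$. Moreover, $X_i$ is a function of $\omega$, $\xi$ and the action sequence $a_{1:H}$. Therefore
\[
c_j=I(X_i;Z^j\mid\omega,\xi,Z^{>j})\le I(a_{1:H};Z^j\mid\omega,\xi,Z^{>j}).
\]
By the chain rule, $\sum_jc_j\le I(a_{1:H};Z^1,\dots,Z^n\mid\omega,\xi)\le H\ln A$. Substituting both bounds into \eqref{eq:sum} completes the proof.
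\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:sb} with $B=\ell$ and $m=1$, and then \eqref{eq:pinsker}. For each fixed scenario, Algorithm~\ref{alg:sb} is a fixed batching policy, so its expected return is at most $\VFB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
If $\ell\ge D^2\ln S/(2\epsilon^2)$, run Algorithm~\ref{alg:sb}. It performs $2H$ backups and loses at most $\epsilon H$ by Theorem~\ref{thm:main}.

Otherwise, run $\SB(1,m)$. By Proposition~\ref{prop:sb} and \eqref{eq:pinsker}, it loses at most $DH\sqrt{\ln A/(2m)}\le\epsilon H$ relative to $V^*_\ell$. To act at step $h$, it suffices to evaluate \eqref{eq:U} backwards on the windows whose tables are real up to step $h+\ell-1$ and come from the scenarios afterwards. There are at most $m^\ell$ such windows per starting step. Each needs one backup and one average of $m$ vectors. An episode thus needs at most $H^2m^\ell$ of each, and $m^\ell\le S^{D^2\ln m/(2\epsilon^2)}$.
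\end{proof}

\section{Batching with Reward Lookahead}\label{app:reward}
When the kernels are not random, a policy can be replayed under different tables without changing the law of its trajectory.

\begin{lemma}\label{lem:replay}
Consider reward lookahead, and a Markov policy that is selected as a function of all tables $\omega$. Let $s_h$ and $w_h$ be its states and rewards. Fix a partition of the steps into consecutive batches. For each batch, with first step $h$, let tables $\omega'_t$ be generated for its steps from $(\omega,s_h)$ and fresh randomness. Suppose that they have the joint law of the true tables of the batch, and are independent of $s_h$. Then the best batching policy with this partition has value at least $\E\sum_{t=1}^Hw_t\Ind{\omega'_t=\omega_t}$.
\end{lemma}

\begin{proof}
Let $\theta_i$ and $\theta'_i$ be the true and generated tables of batch $i$, and let $X_i$ be the state of the given policy at its start. The optimal batching values satisfy $V_i=\E\,T_{\theta_i}V_{i+1}$, and vanish after the last batch. By independence,
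\[
\E\,V_i(X_i)=\E\,(T_{\theta'_i}V_{i+1})(X_i).
\]
Given $(\omega,X_i,\theta'_i)$, the trajectory in batch $i$ is that of a fixed Markov policy started at $X_i$. This policy is feasible in the maximization that defines $T_{\theta'_i}$, and it faces the same kernels. Rewards are nonnegative, so under $\theta'_i$ it earns at least $w_t\Ind{\omega'_t=\omega_t}$ at step $t$. Thus
\[
\E\,V_i(X_i)\ge\E\sum_{t\in\text{batch }i}w_t\Ind{\omega'_t=\omega_t}+\E\,V_{i+1}(X_{i+1}).
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Apply Lemma~\ref{lem:replay} to the clairvoyant, with the partition of fixed batching. Let batch $i$ have length $B_i$, and let the clairvoyant start it at $X_i$ and collect $y_i$ in it in expectation. Generate $\theta'_i$ by Lemma~\ref{lem:coupling}, with $Z=\theta_i$, $X=X_i$, and the clairvoyant's rewards as weights. By concavity,
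\[
\Vcl-\VFB\le\sum_iB_i\,\Gamma\Big(\frac{y_i}{B_i},\frac{I(X_i;\theta_i)}{B_i}\Big)\le H\,\Gamma\Big(\frac{\Vcl}{H},\ \frac1H\sum_iI(X_i;\theta_i)\Big).
\]
Since $X_1$ is constant, the last sum is at most $(\lceil H/\ell\rceil-1)\ln S\le H\ln S/\ell$. The multiplicative form follows from \eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of the inequality in Proposition~\ref{prop:ratio}]
Take an optimal $\ell$-step lookahead policy that depends only on the step, the state and the current window. For $k\in[\ell]$, end a batch at every step congruent to $k$ modulo $\ell$, and at step $H$.

If a batch of length $\ell$ starts at step $h$, then $s_h$ is independent of its last table $\omega_{h+\ell-1}$. Keep that table and redraw the others independently. In the first batch, keep all tables, since $s_1$ is constant. In any other batch shorter than $\ell$, redraw all tables.

Lemma~\ref{lem:replay} gives $\VABP\ge\E\sum_{t\equiv k\ (\mathrm{mod}\ \ell)}w_t$. Summing over $k$ yields $\ell\,\VABP\ge V^*_\ell$.
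\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
It suffices to prove the statement with $3\eta$ in place of $\eta$, for $\eta<v$. Write $\Gamma=\Gamma(v,\rho)>0$. A maximizer $(u_0,p)$ in \eqref{eq:gamma} has $0<p<u_0$. Choose $u\in(p,u_0)$ with $u-p\ge\Gamma-\eta$, and then $\rho'$ with $\kl(u\|p)<\rho'<\rho$.

By the binomial large deviation estimate \cite{cover06}, a string of $L$ independent $\Ber(p)$ bits has at least $uL$ ones with probability $e^{-L(\kl(u\|p)+o(1))}$. We can therefore fix $L\ge1/\eta$ such that, among $M=\lfloor e^{\rho'L}\rfloor$ independent strings, one has at least $uL$ ones with probability at least $1-\eta$.

\textbf{The environment.} Time is divided into periods of $L$ steps. There are $M$ lanes, and each receives a fresh $\Ber(p)$ bit at every step. At the first step of period $k$, the agent books its lane for period $k+q$, where $q\le\lceil\ell/L\rceil$ is specified below. During a period, it earns the bits of the booked lane. It also has $\lceil(v-u)L\rceil$ tokens per period, each of which lets it earn $1$ in place of the current bit. The first $q$ periods, and an incomplete last period, pay nothing.

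The state stores at most $q+1$ lanes and the token count. Transitions are deterministic, and for large $\ell$,
\[
S\le(L+1)M^{q+1}\le(L+1)e^{\rho'(\ell+2L)}\le e^{\rho\ell}.
\]
At most $\ell+2L$ steps lie in unpaid periods. This is at most $\eta H$ when $\ell$ and $H/\ell$ are large.

An agent that sees a whole period when booking it can pick the best lane and spend its tokens on zeros. It earns at least $(1-\eta)vL$ in expectation in each paid period, and hence at least $(v-2\eta)H$ overall. A booking made before any bit of its period is seen earns, in expectation, at most
\begin{equation}\label{eq:blind}
pL+\lceil(v-u)L\rceil\le(v-\Gamma+2\eta)L .
\end{equation}

\textbf{Part (a).} Take $q=\lceil\ell/L\rceil$. A booking at step $h$ concerns steps from $h+qL\ge h+\ell$ onward. The clairvoyant sees them, whereas every booking of an $\ell$-step lookahead policy obeys \eqref{eq:blind}.

\textbf{Part (b).} Take $q=\lfloor\ell/L\rfloor-1$. Since $(q+1)L\le\ell$, an $\ell$-step lookahead policy sees each period in full when booking it.

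For an ABP, call a booking at step $h$ \emph{informed} if the current batch contains step $h+qL$. Such a batch is longer than $qL$, so there are at most $H/(qL)$ of them. Since $qL>\ell-2L$, an informed booking lies among the first $2L$ steps of its batch. Each batch thus contains at most two, and informed bookings earn at most $2H/q\le\eta H$ in total.

The event that a booking is not informed, and the lane chosen on that event, are determined by the tables preceding its period. Hence \eqref{eq:blind} applies to all remaining bookings, and $\VABP\le(v-\Gamma+3\eta)H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $k=\min\{\ell,\lfloor\log_2S\rfloor\}$ and $t=\lfloor\ell/k\rfloor\ge\ell/(2k)$. Use $\lfloor H/(2\ell)\rfloor\ge H/(4\ell)$ cycles of $2\ell$ steps. At the first step of a cycle, the agent picks a state $x\in\{0,1\}^k$, where it stays until the next cycle. The second half of the cycle contains $k$ disjoint segments of $t$ steps. Each step of segment $i$ pays $1$ if a fresh fair bit equals $x_i$. All other rewards are zero.

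An $\ell$-step lookahead policy picks $x$ before seeing these bits, so it earns $kt/2$ per cycle. The clairvoyant earns an additional $k\,\E|W|/2$, where $W$ is a sum of $t$ independent signs. By H\"older's inequality, $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\sqrt{t/3}$. The total gap is therefore at least $\frac{H}{8\sqrt6}\sqrt{k/\ell}$. The claim follows since $\lfloor\log_2S\rfloor\ge0.72\ln S$.
\end{proof}

\begin{proof}[Proof of tightness in Proposition~\ref{prop:ratio}]
At step $h$, the agent books a symbol in $[M]$ for step $h+\ell-1$, and the state stores the pending symbols. That step pays $1$ if the booked symbol equals a fresh uniform symbol. Then $V^*_\ell=H-\ell+1$. An ABP sees the relevant symbol in time only when a batch of length $\ell$ starts at $h$, which happens at most $H/\ell$ times. Hence $\VABP\le H/\ell+H/M$. Let $H$ and $M$ tend to infinity.
\end{proof}

\section{Failure of Model Predictive Control}\label{app:mpc}

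\subsection{Arbitrary Terminal Values}
\begin{proof}[Proof of Claim~\ref{claim:mpc}]
Let $M=100\ell$ and $\delta_h=1/(200h)$, and let $Y_1,Y_2,\dots$ be independent and uniform in $[M]$. A state $(g,z)$ consists of a guess $g\in[M]$ and a slot $z$. The slot is either empty or holds a ticket $(\tau,b)\in[\ell-1]\times[M]$, and it is initially empty. An action names the next state $(g',z')$.

Leaving the slot empty is free. It is also free to \emph{keep} a ticket, that is, to move from $(\tau,b)$ with $\tau\ge2$ to $(\tau-1,b)$. Any other move \emph{buys} the ticket $z'$. A ticket bought with $\tau=\ell-1$ is \emph{long} and costs $1/4-\delta_h$ at step $h$. All other tickets cost $1/4$. The reward at step $h$ is
\[
\tfrac14+\tfrac12\Ind{g=Y_h}+\tfrac14\Ind{z=(1,g')}-\text{cost}\ \in[0,1],
\]
and we call its third term a \emph{refund}.

A fixed batching policy that buys nothing can guess correctly for all steps except the first of each batch. Thus $\VFB\ge0.75H-\lceil H/\ell\rceil/2$.

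Now consider MPC at a step $h\le H-\ell+1$, where plans end at step $t=h+\ell-1$. Call a currently held ticket $(\tau,b)$ \emph{right} if $b=Y_{h+\tau}$. Note that $h+\tau\le t$.

\textbf{An optimal plan refunds the held ticket only if it is right.} The refund requires guessing $b$ at step $h+\tau-1<t$. If $b\ne Y_{h+\tau}$, then guessing $Y_{h+\tau}$ instead loses $1/4$, gains $1/2$, and leaves the terminal state unchanged.

\textbf{An optimal plan either buys a long ticket at step $h$, or keeps the held ticket and refunds it later.} Suppose that a plan does neither. Define its \emph{balance} as its refunds after step $h$, minus all its costs.

The held ticket contributes nothing to the balance, and it expires before the terminal state. A purchased ticket that is absent from the terminal state contributes at most $0$. Indeed, either it costs $1/4$, or it is long and bought after step $h$, which is too late for a refund within the plan. A ticket in the terminal state is not refunded and costs at least $1/4-\delta_{h+1}$. So the balance is at most $0$ if the terminal slot is empty, and at most $\delta_{h+1}-1/4$ otherwise.

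Consider a second plan with the same guesses. At step $h$, it buys the long ticket whose symbol is the guess made at step $t$. It keeps this ticket, collects its refund at step $t$, and moves to the terminal state of the first plan. Its balance is $\delta_h$ if the terminal slot is empty, and at least $\delta_h-1/4$ otherwise. All other rewards and the terminal value are the same. Since $\delta_h>\delta_{h+1}>0$, the first plan is not optimal.

\textbf{The value of MPC.} At a step $h\le H-\ell+1$ where MPC holds no right ticket, it receives no refund and buys a long ticket. It therefore earns at most $1/2+\delta_h\le0.505$.

Up to step $H-\ell+1$, it buys only long tickets. One bought at step $h$ is right exactly when its symbol equals $Y_{h+\ell}$. That symbol is not yet visible, so this has probability $1/M$. A ticket is held for fewer than $\ell$ steps, so the expected number of these steps with a right ticket is at most $H\ell/M=H/100$. Such steps, and the last $\ell-1$ steps, earn at most $1$ each. The value is thus at most $0.505H+\frac12(H/100+\ell)=0.51H+\ell/2$.
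\end{proof}

\subsection{Hardness of Optimizing Terminal Values}
\begin{proof}[Proof of Claim~\ref{claim:np}]
We reduce from minimum vertex cover, which is NP-hard \cite{karp72}. Given a graph, create one \emph{test} $\{x\}$ for each vertex and one test $\{x,y\}$ for each edge. At step $1$, both actions lead to the same uniformly random test.

At step $2$, the agent chooses between a safe and a risky action. The safe action leads, through a dummy state, to a state $o$ that pays $0.6$ at step $4$. At edge tests, it also pays $0.05$ immediately. The risky action leads to a state from which, at step $3$, the agent moves to a vertex of the test of its choice. At step $4$, each vertex pays an independent $\Ber(1/2)$ reward, common to both actions. All paths then end in one sink, and all other rewards are zero.

With $\ell=2$, MPC sees the final rewards at step $3$ but not at step $2$. At an edge test, the risky and safe actions are therefore worth $0.75$ and $0.65$. At a vertex test, they are worth $0.5$ and $0.6$. Every wrong choice costs $0.1$, so maximizing the value amounts to minimizing the number of tests at which MPC errs.

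Given terminal values, let $C=\{x:V_4(x)>V_4(o)\}$. Regardless of tie-breaking, MPC errs at the test of each vertex in $C$, and at the test of each edge with no endpoint in $C$. Adding one endpoint of each such edge to $C$ gives a vertex cover whose size is at most the number of errors.

Conversely, given a cover, set $V_4=1$ on it, $V_4=-1$ on the other vertices, and $V_4(o)=0$. Then MPC errs exactly at the tests of the vertices in the cover. Optimal terminal values therefore yield a minimum vertex cover in polynomial time.
\end{proof}

\end{document}
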